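# Passes, Memory and Approximation in Streaming Non-Submodular Maximization on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study streaming maximization of a monotone function on the integer lattice with $n$ items, budget $k$, at most $b$ units per item, DR ratio $\gamma$ and weak DR ratio $\beta$. An algorithm makes $p\le k$ passes, stores at most $S$ items, evaluates the function only on stored items, and must succeed with probability at least $1/2$. For $k\ge2$, $\beta$ bounded away from 1, and $Ck^3\le S\le n/(Ck^3)$ with $C$ a constant, we determine the best approximation ratio up to a constant factor. It is $\Theta(\min\{\beta,\Phi\})$, where $\Phi=\gamma+\beta p/k$ for deterministic algorithms in adversarial order, $\Phi=(\gamma+\beta p/k)(1+p\log S/\log n)$ for randomized algorithms in adversarial order, and $\Phi=(\gamma+\beta/b+\beta p/k)p$ in random order. In particular, with only the weak DR ratio bounded, a constant ratio in random order takes $\Theta(\min\{b,\sqrt k\})$ passes on the lattice, although one pass suffices for set functions.

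**Key words:** integer lattice; non-submodular; streaming algorithm; pass complexity; lower bound

## 1 Introduction

For monotone submodular maximization under a cardinality constraint, the greedy algorithm has ratio $1-1/\mathrm e$ [1], and little is lost in a stream. Badanidiyuru et al. [2] obtained $1/2-\varepsilon$ in one pass, and Kazemi et al. [3] reduced the memory to $O(k/\varepsilon)$. Feldman et al. [4] proved that $1/2$ is optimal for one pass and small memory. With $O(1/\varepsilon)$ passes, the ratio $1-1/\mathrm e-\varepsilon$ is attainable [5].

Two parameters are commonly used for non-submodular objectives. One is the DR ratio $\gamma$, which goes back to Lehmann et al. [6]. The other is the submodularity ratio $\beta\ge\gamma$ of Das and Kempe [7], also called the weak DR ratio. Kuhnle et al. [8] extended both to the integer lattice. Offline, $\beta$ alone is enough: greedy has ratio $1-\mathrm e^{-\beta}$, which Harshaw et al. [9] showed to be optimal for polynomially many queries. In a stream, however, greedy takes $k$ passes.

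Elenberg et al. [10] showed that for set functions with $\beta=1/2$, one pass in adversarial order gives no constant ratio. They obtained a constant ratio in one pass in random order, and left multiple passes as an open problem. Wang et al. [11] designed streaming algorithms based on the DR ratio. Tan et al. [12] carried these over to the lattice, with stated ratio $\min\{(1-\varepsilon)\gamma/2^\gamma,\ 1-1/(\beta2^\gamma)\}$, and then reduced their passes and memory. This ratio is at most $\gamma$, however large $\beta$ is.

We ask how many passes and how much memory it takes to move from a ratio of order $\gamma$ to one of order $\beta$. Theorem 1 gives the whole trade-off up to constant factors, when $\beta$ is bounded away from 1 and the memory lies between $Ck^3$ and $n/(Ck^3)$ items. Three consequences stand out in this range.

- Random order helps much less on the lattice than for sets. If only $\beta$ is bounded and items offer $b\le k$ units each, the best one-pass ratio is $\Theta(\beta/b)$.
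- Randomization saves polynomially many passes. If only $\beta$ is bounded and the memory is $n^{\Omega(1)}$, a constant ratio in adversarial order takes $\Theta(\sqrt k)$ passes with randomization and $\Theta(k)$ without.
- A small DR ratio can be paid for with passes. Every $\log n/\log S$ passes earn a randomized algorithm a further amount of order $\gamma$, until the ratio has order $\beta$.

Several ingredients come from earlier work. Parallel thresholds are from Ref. [2]. Reweighting is due to Clarkson [13], and was used in streams by Assadi et al. [14]. The analysis by random windows follows Agrawal et al. [15] and Liu et al. [16]. Our hard functions are minima of staggered linear forms, as in Nemirovski [17] and the two-term example of Ref. [10]. We smooth them by a perturbation in the style of Kalai and Vempala [18].

### 1.1 Problem

Let $G$ be a set of $n$ items, and let $\chi_e$ be the unit vector of $e\in G$. For $s\in\mathbf N^G$ and $X\subseteq G$, write $s(X)=\sum_{e\in X}s(e)$. We are given a budget $k\ge2$, a box $c\in\mathbf N^G$ with $1\le c(e)\le b\le k$, and a monotone nondecreasing function $f$ on $D_c=\{s\in\mathbf N^G:s\le c\}$ with $f(0)=0$. The problem is

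$$\max\{f(s):s\le c,\ s(G)\le k\}.$$

We denote an optimal vector by $s^*$ and its value by $OPT$, and assume $OPT>0$. Set functions are the case $b=1$.

In each pass the items arrive one by one, each with all its units. An item can be stored only when it arrives. At most $S$ items, including the current one, are stored at any time. Every query to $f$, and the output, must be supported on stored items. This is the usual model that counts stored elements; compare Refs. [10, 19]. Our lower bounds allow unlimited queries, computation and other memory.

The same order is used in every pass. It is either *adversarial* or uniformly *random*. An algorithm has *ratio* $\rho$ if, on every instance, it outputs a feasible $s$ with $f(s)\ge\rho\,OPT$ with probability at least $1/2$.

### 1.2 Preliminary

The *gain* of $e$ at $s$ is $f(\chi_e|s)=f(s+\chi_e)-f(s)$. We define it to be 0 if $s(e)=c(e)$.

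**Definition 1** [8] The function $f$ has DR ratio at least $\gamma$ if, for all $s\le t$ in $D_c$ and all $e\in G$,

$$\gamma f(\chi_e|t)\le f(\chi_e|s).$$

**Definition 2** [8] The function $f$ has weak DR ratio at least $\beta$ if, for all $s\le t$ in $D_c$,

$$\beta\,(f(t)-f(s))\le\sum_{e\in G}(t(e)-s(e))\,f(\chi_e|s).$$

Throughout, $0\le\gamma\le\beta\le1$ and $\beta>0$. The class of functions satisfying both definitions is $F^{\gamma,\beta}$. The choice $\gamma=0$ places no restriction on the DR ratio.

Let $d=(s^*-s)^+$ be the coordinatewise positive part, so $d\le s^*$. Definition 2 and monotonicity give

$$\beta\,(OPT-f(s))\le\sum_{e\in G}d(e)\,f(\chi_e|s).\tag{1}$$

In particular, $\mu=\max_e f(\chi_e)$ satisfies

$$\mu\ge\beta\,OPT/k.\tag{2}$$

Ties between gains are always broken by a fixed order on $G$ that does not depend on the stream.

Section 2 states the trade-off, then gives the algorithms and the matching lower bounds. Section 3 concludes.

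## 2 Main Result

Put $r=\log n/\log S$, and define $\Phi$ as follows.

| Algorithm and order | $\Phi$ |
|---|---|
| Deterministic, adversarial order | $\Phi_{\rm det}=\gamma+\beta p/k$ |
| Randomized, adversarial order | $\Phi_{\rm adv}=(\gamma+\beta p/k)(1+p/r)$ |
| Randomized, random order | $\Phi_{\rm rnd}=(\gamma+\beta/b+\beta p/k)\,p$ |

**Theorem 1** There is an absolute constant $C$ with the following property. Suppose that $\beta<1$, $1\le p\le k$ and $Ck^3\le S\le n/(Ck^3)$. In each of the three settings, the supremum $\rho^*$ of the ratios achievable on $F^{\gamma,\beta}$ with $p$ passes and $S$ stored items satisfies

$$\frac1C\min\{\beta,\Phi\}\ \le\ \rho^*\ \le\ C\min\Big\{\beta,\frac{\Phi}{1-\beta}\Big\}.$$

Some dependence on $1-\beta$ is unavoidable, since $\beta=1$ is the submodular case. Our algorithms make polynomially many queries in $n$ and $k$, and need not know $\gamma$ or $\beta$. All constants hidden in Theorems 2–5 are absolute.

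### 2.1 Deterministic streaming algorithm

The algorithms share a framework. A *run* has a target value $W$ and a threshold $\tau=W/k$. An item is *good* if its gain at the current vector $s$ is at least $\tau$. To *add* $e$ means to replace $s$ by $s+\chi_e$.

A run adds only good items. It stops and *succeeds* as soon as $f(s)\ge W$, and it *fails* if it ends below $W$. Since $f(s)\ge\tau s(G)$ throughout, we have $s(G)<k$ before each addition. Thus $s$ is always feasible.

> **Algorithm 1** Run with target $W$ and $R$ rounds
>
> 1. Set $s\leftarrow0$.
> 2. *Opening.* Make one pass. Add each arriving item repeatedly, as long as it is good.
> 3. For $j=1,\dots,R$:
>    - (a) Make one pass with a subroutine Advance, which may add good items. Call the resulting vector $s_j$.
>    - (b) Make one pass to find the item of largest gain at $s_j$. Add it if it is good.

The full algorithm executes in parallel one run for each integer power of two $W\in(\mu,k\mu]$. It returns the best of their vectors and the best unit vector. There are $O(\log k)$ runs.

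The value $\mu$ need not be known in advance. During the opening we maintain the runs for the largest singleton value seen so far, updating this value before processing each item. A newly created run has a threshold above all earlier singleton values, so it would have added no earlier item.

Let $\Gamma_j$ be the set of items that are good at $s_j$. The opening guarantees the following property.

**(P)** For every $j\ge1$ and $e\in\Gamma_j$, there is $u\le s_j$ with $f(\chi_e|u)<\tau$.

Call a round *slow* if it increases $f(s)$ by less than $2W/R$. In a failing run, more than $R/2$ rounds are slow. The next lemma shows that a slow round leaves many optimal units good.

**Lemma 1** Suppose that a run with $W\le\beta\,OPT/4$ fails and satisfies (P). Then every slow round $j$ satisfies

$$\frac{s^*(\Gamma_j)}{k}\ge\Big(\gamma+\frac{\beta R}{k}\Big)\frac{OPT}{6W}.$$

**Proof** Write $(s^*-s_j)^+=d'+d''$, where $d'$ is supported on $\Gamma_j$ and $d''$ outside it. Put $y=d'(G)\le s^*(\Gamma_j)$.

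The round is slow, so by Step 3(b) every item of $\Gamma_j$ has gain below $2W/R$ at $s_j$. Formula (1) gives

$$\beta(OPT-W)\le k\tau+2Wy/R.$$

Since $k\tau=W\le\beta\,OPT/4$, we obtain

$$4y\ge\beta R\,OPT/W.\tag{3}$$

Next, Definition 2 gives $f(s_j+d'')\le W+k\tau/\beta\le OPT/2$. Adding the $y$ units of $d'$ to this vector raises the value to at least $OPT$. By (P) and Definition 1, $\gamma$ times the gain of each of these units is below $\tau$. Hence $\gamma\,OPT/2\le y\tau$, that is,

$$2y\ge\gamma k\,OPT/W.\tag{4}$$

Adding Formulas (3) and (4) proves the lemma. ∎

The three settings differ in how often one item can be left good.

**Lemma 2** Let $R,\lambda\ge1$. Let $W$ be the largest power of two strictly below

$$W^*=OPT\cdot\min\Big\{\frac\beta4,\ \frac16\Big(\gamma+\frac{\beta R}{k}\Big)\max\Big\{1,\frac{R}{2\lambda}\Big\}\Big\}.$$

Suppose that the run with target $W$, if there is one, satisfies (P), and that each item lies in $\Gamma_j$ for at most $\lambda$ of its slow rounds. Then the output has value at least $W^*/2$.

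**Proof** We have $W\ge W^*/2$. If $W\le\mu$, the best unit vector suffices. Otherwise $\mu<W\le k\mu$ by Formula (2), so the run exists.

Suppose that it fails, with $R'>R/2$ slow rounds. The sum of $s^*(\Gamma_j)/k$ over these rounds is at most $\min\{R',\lambda\}$. By Lemma 1,

$$R'\Big(\gamma+\frac{\beta R}{k}\Big)\frac{OPT}{6W}\le\min\{R',\lambda\}.$$

This implies $W\ge W^*$, a contradiction. ∎

For $p\ge5$ we always take $R=\lfloor(p-3)/2\rfloor\ge p/6$.

**Theorem 2** For $1\le p\le k$, a deterministic $p$-pass algorithm storing $O(k\log k)$ items has ratio $\Omega(\min\{\beta,\Phi_{\rm det}\})$ in any order.

**Proof** For $p\ge5$, let Advance do nothing and apply Lemma 2 with $\lambda=R$.

For $p\le4$, execute only the opening. We show that this has ratio at least $\max\{\gamma/4,\beta/k\}$. The second bound is Formula (2).

For the first, assume $\gamma>0$, and let $W$ be the largest power of two strictly below $\gamma\,OPT/2$. Either $W\le\mu$, or there is a run with target $W$. If this run failed, every item would have gain below $\tau$ at some $u\le s$. Definition 1 would then give

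$$OPT\le W+k\tau/\gamma\le2W/\gamma<OPT.$$

So in both cases the output has value at least $W\ge\gamma\,OPT/4$. ∎

### 2.2 Randomized streaming algorithm in adversarial order

We now make items that were left good more likely to be sampled later. Fix an integer $B$ with $2\le B\le n$.

> **Algorithm 2** Advance in round $j$, by reweighting
>
> 1. Let $w_j(e)=B^{\nu}$, where $\nu$ is the number of stalled rounds $i<j$ with $e\in\Gamma_i$.
> 2. In one pass, draw $q=\lceil2k/R\rceil$ independent pools. Each consists of $L=\lceil BR\ln(6k)\rceil$ independent samples with probabilities proportional to $w_j$.
> 3. Examine the pools in turn. If a pool contains a good item, add one such item. Otherwise declare the round *stalled* and return.

The vectors $s_i$ are supported on stored items, so $w_j(e)$ can be computed when $e$ arrives. The samples are drawn by weighted reservoir sampling and discarded after the round.

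**Theorem 3** For $1\le p\le k$ and $2\le B\le n$, a randomized $p$-pass algorithm storing $O(kB\log^2k)$ items has, in any order, ratio

$$\Omega\Big(\min\Big\{\beta,\ \Big(\gamma+\frac{\beta p}{k}\Big)\Big(1+\frac{p\log B}{\log n}\Big)\Big\}\Big).$$

**Proof** Theorem 2 covers $p\le4$. For $p\ge5$, use Algorithm 2 as Advance. Each run stores $O(k+qL)=O(kB\log k)$ items.

Consider the run specified in Lemma 2. When a pool is examined, it is independent of the current vector, given the earlier rounds. If the good items have more than a $1/(BR)$ fraction of the weight, the pool misses them with probability at most $\mathrm e^{-L/(BR)}\le1/(6k)$. There are at most $Rq\le3k$ pools. Hence, with probability at least $1/2$, every stalled round satisfies

$$w_j(\Gamma_j)\le w_j(G)/(BR).$$

In that case each round multiplies the total weight by at most $1+1/R$, so the total stays below $3n$. No item can then belong to $\Gamma_j$ in more than $\lambda=\log(3n)/\log B$ stalled rounds.

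A completed round that does not stall gains at least $q\tau\ge2W/R$. So every slow round is stalled, and Lemma 2 applies with this $\lambda$. ∎

### 2.3 Streaming algorithm in random order

We cut the stream into $J\le k$ consecutive *windows*. Their lengths are drawn once, from the multinomial distribution with $n$ trials and $J$ equally likely outcomes. Since the order is uniformly random, the window numbers of the items are independent and uniform.

The same windows are used in every pass, so one pass may spoil their randomness for the next. We repair this by storing every item whose position has been constrained.

The algorithm keeps a set $K$ of stored items, which is initially empty and always contains the support of $s$. The word *eligible* will mean "good" in one application and "of positive gain" in the other.

> **Algorithm 3** Sweep and collection
>
> 1. *Sweep* (one pass). For each window in turn:
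>    - The *candidates* are the items of $K$ and the items of the window.
>    - The *winner* is the eligible candidate of largest gain, if there is one.
>    - The *rivals* are the eligible items of $G$ that rank above the winner, or all eligible items if there is no winner.
>    - If there is a winner, add it and put it in $K$.
> 2. *Collection* (one pass). Put all rivals from this sweep in $K$.

An arriving item can be recognized as a rival from the recorded vectors and winners.

**Lemma 3** Condition on the winners, or their absence, in all windows processed so far. Then the items are candidates in the next window independently, each with probability at least $1/J$. Moreover, if at most $2k$ windows are processed in total, then with probability at least $0.99$ each has fewer than $Q=\lceil k\ln(200k)\rceil$ rivals.

**Proof** The history of winners determines $s$, $K$ and all rivals. A given possible history occurs exactly when two kinds of conditions hold: each winner taken from outside $K$ lies in its window, and each rival of a window lies outside that window. Each condition concerns a single item, so the window numbers remain independent.

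Every item constrained in an earlier sweep is now in $K$, and so is every winner of the current sweep. These items are certainly candidates. An item outside $K$ has been excluded only from earlier windows of the current sweep. It therefore lies in the next window with probability at least $1/J$.

A window has at least $Q$ rivals only if none of the $Q$ highest eligible items is a candidate. This has probability at most $\mathrm e^{-Q/k}\le1/(200k)$. A union bound completes the proof. ∎

If some window has $Q$ rivals, we abandon that execution. Thus $|K|=O(k^2\log k)$ in both applications below.

**Lemma 4** For $1\le p\le k$, ratio $\Omega(\min\{\beta,(\gamma+\beta p/k)p\})$ is achievable in random order with $p$ passes and $O(k^2\log^2k)$ stored items.

**Proof** Theorem 2 covers $p\le4$. For $p\ge5$, use the first pass only to find $\mu$ and the best unit vector. Then start the runs of Algorithm 1 with these changes:

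- Advance is a sweep with $J=k$ in which good items are eligible. It stops at the first window without a winner.
- The pass of Step 3(b) also performs the collection.
- The opening is replaced by an extra round of the same kind, numbered 0.

This takes $1+2(R+1)\le p$ passes. An item added in Step 3(b) is a rival determined by the history, so the proof of Lemma 3 is unaffected. A run processes at most $k+R+1\le2k$ windows, and so is abandoned with probability at most $0.01$.

A sweep with $k$ winners makes the run succeed. In every other completed sweep, the last window has no winner. At that moment no item of $K$ is good, and afterwards all of $\Gamma_j$ is put in $K$. Hence $\Gamma_0,\Gamma_1,\dots$ are pairwise disjoint. Property (P) holds with $u=s_0$, and Lemma 2 applies with $\lambda=1$. ∎

The second application exploits a small box.

**Lemma 5** Ratio $\Omega(\min\{\beta,\beta p/b\})$ is achievable in random order with $p$ passes and $O(k^2\log k)$ stored items.

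**Proof** Let $J=\lfloor k/b\rfloor$, and let items of positive gain be eligible. Starting from $s=0$, perform $p'=\min\{\lceil p/2\rceil,b\}$ complete sweeps, with collections between them. This uses at most $p$ passes. At most $p'J\le k$ windows are processed, so $s$ is feasible. We first analyze the process without abandonment.

Put $\theta=\beta\,OPT/(64b)$ and $\psi(z)=1-\mathrm e^{-z/\theta}$. Condition on a history with $f(s)<OPT/2$, and let $g$ be the gain obtained in the next window. We claim that

$$\mathbb E\,\psi(g)\ge\psi(4\theta)/J\ge0.98/J.\tag{5}$$

If some item has gain at least $4\theta$, this follows directly from Lemma 3.

Otherwise, thin the candidates independently so that $e$ remains with probability exactly $\pi_e=s^*(e)/(4bJ)\le1/J$. Since $bJ\ge k/2$, we have $\sum_e\pi_e\le1/2$. So $e$ is the only remaining item with probability at least $\pi_e/2$. By Formula (1),

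$$\mathbb E\,g\ge\frac12\sum_e\pi_ef(\chi_e|s)\ge\frac{\beta\,OPT}{16bJ}=\frac{4\theta}{J}.$$

Concavity gives $\psi(z)\ge z\,\psi(4\theta)/(4\theta)$ on $[0,4\theta]$, and Formula (5) follows.

Let $Y=\mathrm e^{-f(s)/\theta}$ while $f(s)<OPT/2$, and $Y=0$ afterwards. By Formula (5), each window multiplies $\mathbb E\,Y$ by at most $1-0.98/J$. So $\mathbb E\,Y\le\mathrm e^{-0.98p'}$ at the end. As $p'\theta/4<OPT/2$, Markov's inequality yields

$$\Pr[f(s)<p'\theta/4]\le\mathrm e^{-0.73p'}<0.49.$$

Abandonment has probability at most $0.01$. Hence the ratio is at least $\beta p'/(256b)$. ∎

**Theorem 4** For $1\le p\le k$, a randomized $p$-pass algorithm storing $O(k^2\log^2k)$ items has ratio $\Omega(\min\{\beta,\Phi_{\rm rnd}\})$ in random order.

**Proof** Execute the algorithms of Lemmas 4 and 5 in parallel and return the better vector. ∎

### 2.4 Hard functions

Assume $\beta<1$, and let $c(e)=b$ for all $e$. An instance has $T$ *levels*. Level $\ell$ consists of $a$ pairwise disjoint *cells* $Z_{\ell,1},\dots,Z_{\ell,a}\subseteq G$. Cells of different levels may overlap.

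Let $\zeta_{\ell,i}$ be independent random variables with $\Pr[\zeta_{\ell,i}=z]=(1-\beta)\beta^z$ for $z=0,1,\dots$. Each has mean $\beta/(1-\beta)$. For a level $\ell$ and a set $D\subseteq\{1,\dots,a\}$ with $|D|\ge a/2$, put

$$\Lambda_{\ell,D}(x)=\sum_{i\in D}x(Z_{\ell,i})+\sum_{i\notin D}\zeta_{\ell,i}+\sum_{\ell'<\ell}\sum_{i=1}^a\zeta_{\ell',i}.$$

Define

$$h(x)=\mathbb E_\zeta\min_{\ell,D}\Lambda_{\ell,D}(x),\qquad f(x)=\gamma\,x(G)+(1-\gamma)h(x).\tag{6}$$

**Lemma 6** The function $f$ belongs to $F^{\gamma,\beta}$, and $f(x)\ge\frac a2\min_{\ell,i}x(Z_{\ell,i})$.

**Proof** The choice $\ell=1$, $D=\{1,\dots,a\}$ shows that $h(0)=0$. The cells of a level are disjoint, so adding one unit increases each $\Lambda_{\ell,D}$ by 0 or 1. The gains of $h$ therefore lie in $[0,1]$, and those of $f$ lie in $[\gamma,1]$ inside the box. This gives monotonicity and the DR ratio. It also gives $h(x)\le x(G)$, so $f\ge h$, and the stated lower bound follows.

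Linear functions satisfy Definition 2, so it remains to verify that definition for $h$. Fix $x$. Among the pairs $(\ell,D)$ minimizing $\Lambda_{\ell,D}(x)$, select one of smallest level by a fixed rule. Define two events:

- $E_{\ell,i}$: the selected pair has level $\ell$, and its set contains $i$.
- $E'_{\ell,i}$: every minimizing pair has level $\ell$, and its set contains $i$.

For $d\ge0$, evaluating the selected form at $x+d$ gives

$$h(x+d)-h(x)\le\sum_{\ell,i}\Pr[E_{\ell,i}]\,d(Z_{\ell,i}).\tag{7}$$

Take an outcome in $E_{\ell,i}$ and increase $\zeta_{\ell,i}$ by one. The forms of earlier levels are unchanged, and were not minimal. The forms of level $\ell$ with $i\in D$ are unchanged, and one of them was minimal. All other forms increase. So the new outcome lies in $E'_{\ell,i}$. This map is injective and multiplies probabilities by $\beta$. Hence

$$\Pr[E'_{\ell,i}]\ge\beta\Pr[E_{\ell,i}].\tag{8}$$

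The forms take integer values. Thus on $E'_{\ell,i}$, adding a unit of any $e\in Z_{\ell,i}$ raises the minimum by exactly one. For fixed $e$, the events $E'_{\ell,i}$ with $e\in Z_{\ell,i}$ concern different levels and are disjoint. Therefore

$$\sum_e d(e)\,h(\chi_e|x)\ge\sum_{\ell,i}\Pr[E'_{\ell,i}]\,d(Z_{\ell,i}).$$

By Formulas (7) and (8), the right side is at least $\beta(h(x+d)-h(x))$. ∎

Call a level *blocked for* $X\subseteq G$ if at least $a/2$ of its cells are disjoint from $X$. Put

$$U=\gamma k+\frac{Ta\beta}{1-\beta}.$$

**Lemma 7** Suppose that level $\ell$ is blocked for $X$, and that $x$ is supported on $X$. Then $f(x)$ does not depend on the cells of later levels. If also $x(G)\le k$, then $f(x)\le U$.

**Proof** Let $D$ index the cells of level $\ell$ that miss $X$. Then

$$\Lambda_{\ell,D}(x)\le\sum_{\ell'\le\ell}\sum_{i=1}^a\zeta_{\ell',i}.$$

Every form of a later level is at least the right side, so those forms can be omitted from the minimum. Taking expectations gives $h(x)\le Ta\beta/(1-\beta)$. ∎

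### 2.5 Lower bounds

In this subsection the hypotheses of Theorem 1 hold, with $C$ sufficiently large. Cut the stream into four consecutive *quarters* of size $\lfloor n/4\rfloor$ or $\lceil n/4\rceil$. An *epoch* is the reading of one quarter, so there are $4p$ epochs.

**Lemma 8** Fix the order of the stream, let $T=50p$, and draw the levels at random. Suppose that the following holds for every even $\ell$ with $0\le\ell<T$, every quarter $P$, and every set $M$ of at most $S$ items: given levels $1,\dots,\ell$, with probability at least $1/3$ one of the levels $\ell+1,\ell+2$ is blocked for $M\cup P$. Then every $p$-pass algorithm outputs value at most $U$ with probability greater than $1/2$.

**Proof** Fix the algorithm's random choices, and reveal the levels two at a time. Suppose that the execution up to the start of an epoch is determined by the revealed levels. Let $M$ be the set then stored, and let $P$ be the next quarter.

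Reveal further pairs until a new level is blocked for $M\cup P$. All queries of this epoch are supported on $M\cup P$. By Lemma 7, their answers are determined by the revealed levels, so we can continue with the next epoch.

Each pair succeeds with conditional probability at least $1/3$. The probability of running out of levels is therefore at most the probability that a sum of $4p$ geometric variables of mean 3 exceeds $25p$. By Markov's inequality this is at most $12/25$. If we do not run out, Lemma 7 applies to the output, which is supported on the set $M\cup P$ of the last epoch. ∎

**Lemma 9** In each of the three settings, $\rho^*\le2\beta$.

**Proof** Let $O$ be a uniformly random set of $k$ items, and let

$$f_O(x)=\beta\,x(G)+(1-\beta)\max\{0,|O\cap\operatorname{supp}x|-1\}.$$

All gains inside the box lie in $[\beta,1]$, so $f_O\in F^{\gamma,\beta}$. Also $OPT\ge k-1\ge k/2$.

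Fix the order and the random choices, and execute the algorithm on the function $\beta x(G)$. At most $pnS$ pairs of items are ever stored together. The probability that one of these pairs lies in $O$ is at most $pnS\cdot k^2/n^2<1/2$. If none does, the execution on $f_O$ is identical and its output has value at most $\beta k$. Averaging gives a fixed $O$ for which this happens with probability greater than $1/2$. ∎

**Theorem 5** Under the hypotheses of Theorem 1, $\rho^*=O(\Phi/(1-\beta))$ in each of the three settings.

**Proof** We use Formula (6) with three choices of cells. In the two randomized cases, averaging turns Lemma 8 into a statement about one fixed instance.

(1) *Deterministic algorithms.* Take $a=1$ and $T=8p$, and write $Z_\ell$ for the only cell of level $\ell$. Let $Z_{-1}$ and $Z_0$ be the first two quarters. If $M$ is stored at the start of epoch $j$, define

$$Z_{2j-1}=Z_{2j-3}\setminus M,\qquad Z_{2j}=Z_{2j-2}\setminus M.$$

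One of these cells also misses the quarter being read, so its level is blocked. By Lemma 7, the answers in this epoch do not depend on the cells defined later. The construction is therefore consistent, and the output has value at most $U$.

Each of the last two cells has at least $\lfloor n/4\rfloor-4pS\ge k$ items, and every cell contains one of these two. Taking one unit of $\lfloor k/2\rfloor$ items from each gives $OPT\ge k/3$. Here we use that $f(x)\ge\min_\ell x(Z_\ell)$ when $a=1$. Hence

$$\rho^*\le\frac{3U}{k}=3\Big(\gamma+\frac{8\beta p}{(1-\beta)k}\Big).$$

(2) *Randomized algorithms in adversarial order.* Take $a=1$, $T=50p$, and

$$H=\Big\lfloor\frac{\log(n/(4k^2))}{\log(2S)}\Big\rfloor,\qquad m=2\Big\lceil\frac{T}{2H}\Big\rceil.$$

Since $n\ge8k^2S$ and $S\ge4k^2$, we have $H\ge\max\{1,\lfloor(r-1)/2\rfloor\}\ge r/5$. So $m\le250(1+p/r)$. If $m>k$, then $\Phi_{\rm adv}\ge\beta/250$ and Lemma 9 suffices. Assume $m\le k$.

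Choose disjoint sets $Z_{1-m},\dots,Z_0$ of $k(2S)^H$ items each. Place those of odd index in the first quarter and those of even index in the second. They fit, because $(m/2)k(2S)^H\le n/8$.

For $\ell=1,\dots,T$, split $Z_{\ell-m}$ into $2S$ equal parts, and let $Z_\ell$ be a uniformly random part. This produces $m$ nested chains. Since $T\le mH$, each chain is split at most $H$ times, so every cell has at least $k$ items.

As $m$ is even, consecutive cells lie in different quarters. So one of $Z_{\ell+1},Z_{\ell+2}$ lies outside a given quarter $P$. Its parent is determined by levels $1,\dots,\ell$, and a set $M$ of at most $S$ items meets at most half of the parent's parts. Thus Lemma 8 applies.

Taking one unit of $\lfloor k/m\rfloor$ items from the last set of each chain gives $OPT\ge k/(2m)$. Hence

$$\rho^*\le\frac{2mU}{k}\le500\Big(1+\frac pr\Big)\Big(\gamma+\frac{50\beta p}{(1-\beta)k}\Big).$$

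(3) *Random order.* Take $T=50p$. If $T>k$, then $\Phi_{\rm rnd}\ge\beta/50$ and Lemma 9 suffices. Otherwise put

$$a=\max\Big\{1,\Big\lfloor\frac{k}{Tb}\Big\rfloor\Big\},\qquad v=\min\Big\{b,\Big\lfloor\frac kT\Big\rfloor\Big\}.$$

Considering $k\ge Tb$ and $k<Tb$ separately shows that $k/(2T)\le av\le k/T$.

For each level independently, choose a uniformly random set of $a$ items, and let its singletons be the cells. This choice is independent of the order, so we may fix the order.

We have $|M\cup P|\le S+\lceil n/4\rceil\le n/3$. The expected number of cells of a new level that meet $M\cup P$ is thus at most $a/3$. By Markov's inequality, the level is blocked with probability at least $1/3$. So Lemma 8 applies.

Giving $v$ units to every chosen item is feasible. By Lemma 6, $OPT\ge av/2\ge k/(4T)$. Since $Ta\le T+k/b$,

$$\rho^*\le\frac{4TU}{k}\le200p\Big(\gamma+\frac{\beta}{1-\beta}\Big(\frac1b+\frac{50p}{k}\Big)\Big).$$

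This proves the theorem. ∎

**Proof of Theorem 1** The upper bounds on $\rho^*$ are Lemma 9 and Theorem 5. The lower bounds are Theorem 2, Theorem 3 with $B=\lceil\sqrt S\rceil$, and Theorem 4. Each of these algorithms stores at most $S$ items when $S\ge Ck^3$ and $C$ is large. ∎

**Corollary 1** Fix $\beta<1$, and let $C$ and the range of $S$ be as in Theorem 1. Suppose that $\gamma\le\beta(1-\beta)/(2C^2)$. With constants depending only on $\beta$, the least number of passes that achieves ratio $\beta/C$ is

- $\Theta(k)$ for deterministic algorithms in adversarial order;
- $\Theta(\min\{k,\sqrt{kr},r/\gamma\})$ for randomized algorithms in adversarial order;
- $\Theta(\min\{b,\sqrt k,1/\gamma\})$ in random order.

Terms with $\gamma=0$ in the denominator are read as infinite.

**Proof** Our algorithms achieve this ratio once $\Phi\ge\beta$, which gives the upper bounds. Conversely, Theorem 1 shows that it requires $\Phi\ge\beta(1-\beta)/C^2$. Expand $\Phi$ into its summands. A summand equal to $\gamma$ supplies at most half of this amount. So one of the at most three summands involving $p$ is at least a positive constant depending only on $\beta$. Solving for $p$ gives the lower bounds. ∎

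## 3 Conclusion

For $\beta$ bounded away from 1 and memory between $Ck^3$ and $n/(Ck^3)$ items, we have determined up to constant factors how the best streaming ratio depends on the passes, the memory, the budget, the box and both DR ratios. One counting lemma drives the multi-pass algorithms in all three settings, and one family of functions gives the matching bounds below order $\beta$.

Three questions remain. Our bounds differ by a factor of order $1/(1-\beta)$ as $\beta$ tends to 1. Theorem 3 works with nearly linear memory in $k$, but we have proved it optimal only from memory $Ck^3$ upward. Finally, our lower bounds count stored items, and we have not treated algorithms that keep arbitrary encodings of an explicitly given function.
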